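# The extended chain ladder without smoothing: efficient forecasts with more periods than observations

Claude

*Autonomous unpublished manuscript*

The extended chain ladder fits one accident, one development and one calendar parameter per period. Its distribution theory keeps the number $m$ of periods fixed, and finely dated events are handled by kernel smoothing instead. We show that aggregate forecasts need neither smoothing nor smooth parameters. We consider $n$ i.i.d. events in a trapezium-shaped table with two corners removed. The effects are arbitrary apart from a bound of order $\sqrt{\log n}$ on their logarithms. For $m\le n^{2-\gamma}$ with $\gamma>0$, the maximum likelihood forecast is asymptotically normal with the Cramér–Rao variance and an explicit bias term of order $m/n^2$. For bounded effects, it is therefore efficient whenever $m=o(n^{3/2})$, and an example shows that this condition is sharp. A jackknife is efficient throughout the range $m\le n^{2-\gamma}$. If the calendar effect is unrestricted and $m\ge n^{2+\gamma}$ grows polynomially, no estimator is uniformly root-$n$ consistent under the $\sqrt{\log n}$ bound.

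Keywords: age-period-cohort model, in-sample forecasting, incidental parameters, backfitting, jackknife.
JEL classifications: C13, C14, C53.

## 1 Introduction

The chain ladder predicts future insurance claims from a table which classifies past claims by accident period $x$ and reporting delay $y$. In its extended version, the cell probabilities are proportional to

$$f_1(x)f_2(y)f_3(x+y), \tag{1.1}$$

where $f_3$ is the calendar effect. In demography and epidemiology, (1.1) is known as the age-period-cohort model.

When events are dated precisely, the table has very many periods and each period brings three parameters. The in-sample forecasting literature deals with this by smoothing; see Martínez-Miranda et al. (2013), Mammen et al. (2015) and Lee et al. (2015). Our starting point is Mammen et al. (2021), who treat (1.1) as a continuous density. They assume two derivatives and a calendar effect which is constant on a recent window. For a kernel backfitting estimator of the components, they obtain pointwise limit laws at rate $n^{-2/5}$. They do not derive the distribution of aggregate forecasts, although these are the output of their applications.

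Example 1. The motor insurance data of Mammen et al. (2021) consist of $n=55384$ claims over ten years, and the target is the number of outstanding claims. A daily table would have $m\approx3650$ periods and about $11000$ parameters. At this resolution, weekends, holidays and storms make the components rough.

Example 2. In a birth register, $x$ is the mother's date of birth and $y$ her age at delivery. The target is the number of births still to come from given cohorts. In a small region observed daily, most cohorts contribute no birth or just a few.

We ask what happens to such forecasts if the classical method is simply run on the fine table. The usual rule of thumb puts the bias at the number of parameters divided by the number of observations (Fernández-Val and Weidner, 2018). This suggests that inference fails at $m\asymp\sqrt n$ and consistency at $m\asymp n$. Indeed, for $m\gg n$ almost all parameters are estimated as zero.

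The forecast behaves much better than this. Like Mammen et al. (2021), we work on a trapezium and remove the two corners where rows or columns are short. We assume that the logarithms of the effects are $O(\sqrt{\log n})$ and impose no smoothness. Our results are as follows.

(i) For $m\le n^{2-\gamma}$, the maximum likelihood forecast is asymptotically normal with the Cramér–Rao variance, and the usual standard error is consistent. The bias term is $\beta m/n^2$ with an explicit $\beta$.

(ii) For bounded effects, the forecast is efficient if $m=o(n^{3/2})$. An example with uniformly distributed events shows that this condition cannot be weakened.

(iii) A jackknife of fixed order is efficient for all $m\le n^{2-\gamma}$.

(iv) With an unrestricted calendar effect, the exponent 2 is the limit for every method. For polynomially growing $m\ge n^{2+\gamma}$, uniformly root-$n$ consistent estimation over our class is impossible, even among models with bounded Cramér–Rao variance.

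Existing inference for the Poisson age-period-cohort model holds the table size fixed; see Martínez-Miranda et al. (2015) and Harnau and Nielsen (2018). Without a calendar effect, the chain ladder is a product-limit estimator for truncated data and remains meaningful in continuous time (Woodroofe, 1985; Hiabu, 2017). Result (iv) shows that the third factor changes the problem fundamentally. General theory for exponential families of growing dimension, such as Haberman (1977) and Portnoy (1988), needs the dimension to be small relative to $n$. Section 4.2 discusses further related work.

Sections 2–4 set out the model, the estimator and the forecasts. Section 5 states the results, and the Appendix contains the proofs.

## 2 The extended chain ladder model on a fine grid

Fix $0<\delta<1/2$, $0<c<1-\delta$ and $0<\kappa\le1-c$. Let

$$\mathcal S=\{(x,y)\in[0,1-\delta]^2: c\le x+y\le1\},\qquad S=m\mathcal S\cap\mathbb Z^2 .$$

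Thus $\mathcal S$ is the estimation region of Mammen et al. (2021) in the trapezium case. Data on a full triangle can be restricted to it. On $S$, the variables $x$, $y$ and $z=x+y$ range over integer intervals $I_1$, $I_2$ and $I_3$. For large $m$, the number of cells in every row, column and diagonal of $S$ is of exact order $m$. The recent calendar window is $W=\{z\in I_3:z\ge(1-\kappa)m\}$, with midpoint $\bar z$.

We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, of a variable $(X,Y)$ with distribution

$$P(x,y)=m^{-2}f_1(x)f_2(y)f_3(x+y),\qquad (x,y)\in S. \tag{2.1}$$

The factors $f_j$ are positive. Both $m$ and the factors may depend on $n$. We study two versions of the model.

- In the *free version*, $f_3$ is unrestricted. This is the structure of Kuang et al. (2008, 2011).
- In the *pooled version*, $f_3$ is known to be constant on $W$. This is the structure of Mammen et al. (2021).

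Multiplying the three factors by $e^{a_1+bx}$, $e^{a_2+by}$ and $e^{-a_1-a_2-bz}$ leaves $P$ unchanged. We remove this freedom by requiring

$$m^{-1}\sum_{x\in I_1}f_1(x)=1, \tag{IC1}$$

$$m^{-1}\sum_{y\in I_2}f_2(y)=1, \tag{IC2}$$

$$m^{-2}\sum_{z\in W}(z-\bar z)f_3(z)=0. \tag{IC3}$$

These conditions do not restrict $P$. The function $b\mapsto\sum_{z\in W}(z-\bar z)f_3(z)e^{-b(z-\bar z)}$ is strictly decreasing and changes sign. Hence (IC3) determines $b$, and (IC1)–(IC2) then determine $a_1$ and $a_2$. In the pooled version, (IC3) holds automatically.

## 3 Estimation method

We call the rows, columns and diagonals of $S$ *lines*. In the pooled version, the diagonals in $W$ together count as one line. The set of lines is a disjoint union $V=V_1\cup V_2\cup V_3$ of three types, and each cell lies on one line of each type. We write $Z$ for the line in $V_3$ which contains $(X,Y)$ and regard $f=(f_1,f_2,f_3)$ as a function on $V$.

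Let $p(v)$ be the probability of the line $v$ and $q(v)$ the fraction of the sample on it. Both are measures on $V$ with total mass 3. A line is *observed* if $q(v)>0$.

The estimator $\hat f\ge0$ vanishes on unobserved lines, satisfies (IC1)–(IC3) and solves

$$m^{-2}\sum_{(x,y)\in v}\hat f_1(x)\hat f_2(y)\hat f_3(x+y)=q(v),\qquad v\in V. \tag{3.1}$$

These are the likelihood equations of the multinomial model and of the corresponding Poisson regression. In the pooled version, they are also the backfitting equations of Mammen et al. (2021), with the raw table in place of the kernel estimator.

When a solution exists, the fitted table can be computed by matching the row, column and diagonal totals in turn. This is iterative proportional fitting, whose convergence was proved by Csiszár (1975). Existence is not obvious for sparse tables and is part of Theorem 1.

## 4 Forecasting

### 4.1 The forecasting method

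We follow the strategy of Mammen et al. (2021): normalize the calendar effect to have no recent trend and continue it as a constant. Let $\bar f_3$ be the average of $f_3$ over $W$. For a known weight function $w$ on the future cells, the target is

$$\theta=m^{-2}\,\bar f_3\sum_{x\in I_1}\sum_{y\in I_2}w(x,y)f_1(x)f_2(y). \tag{4.1}$$

The choice $w(x,y)=1(x+y>m)$ gives the *reserve*, the number of outstanding events in $I_1\times I_2$ per observed event. In the free version, (4.1) continues the exponential trend fitted to the calendar effect on $W$. Our results concern the error in estimating $\theta$. Whether the future follows the extrapolation is a separate modelling assumption.

The maximum likelihood forecast $\hat\theta$ is (4.1) with $\hat f$ in place of $f$. We set it to zero if $\hat f$ is not uniquely defined.

We also use a generalized jackknife in the sense of Schucany et al. (1971); see Koltchinskii (2022) for its use with high-dimensional functionals. Fix an integer $L$ and suppose that $L!$ divides $n$, if necessary after discarding fewer than $L!$ observations. For $j=1,\dots,L$, split the sample into $j$ blocks of equal size without reference to the data values. Let $\bar\theta_j$ be the mean of the $j$ block forecasts, and put

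$$\tilde\theta=\sum_{j=1}^L(-1)^{j-1}\binom Lj\bar\theta_j . \tag{4.2}$$

### 4.2 Comparison with other approaches

Fernández-Val and Weidner (2016) and Weidner and Zylkin (2021) study the incidental parameter bias of Poisson regressions with two and three sets of effects. In their asymptotics, all sets of effects except at most one are estimated consistently. Resende et al. (2025) allow sparse multi-way tables and estimate regression slopes by conditioning the effects away. This is not available for (4.1), which is a function of the effects themselves. When $m\gg n$, none of the three sets is estimated consistently.

The following heuristic explains why the forecast survives. For an observed row $x$, equation (3.1) sums over all pairs of observations $(s,t)$ with $x+Y_s=X_t+Y_t$. There are about $n^2/m$ such pairs, even if the row itself contains a single event. This number takes over the role of the sample size per parameter.

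To exploit this, we write (3.1) as a Schrödinger system for the three empirical margins. Carlier and Laborde (2020) linearize such systems for bounded kernels, and Harchaoui et al. (2020) obtain limit laws for a related two-sample problem with a fixed kernel. Our kernel has height of order $m$ and is sparse. The three margins also come from the same observations. Both features enter the bias.

## 5 Theoretical results

We use the following conditions, where $C_0$ and $\gamma\in(0,1]$ are fixed. Throughout, $m\ge m_0$ for a constant $m_0$ which depends only on $\delta$, $c$ and $\kappa$.

(C1) The normalized factors satisfy $|\log f_j|\le C_0\sqrt{\log n}$.

(C2) We have $0\le w\le1$, $w(x,y)=0$ for $x+y\le m$, and $m^{-2}\sum w\ge1/C_0$.

(C3) We have $m\le n^{2-\gamma}$.

We call the factors *bounded* if $|\log f_j|\le C_0$. All limits hold along every sequence of models which satisfies the stated conditions.

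For a function $h$ on $V$, let $h_+$ be the sum of its values on the three lines through a cell. Put $\langle h,h'\rangle=\int hh'\,dp$ and

$$(Ah)(v)=\mathbb E\big[h_+(X,Y)\mid (X,Y)\in v\big],$$

so that $\langle h,Ah'\rangle=\mathbb E[h_+h'_+]$. The gradient of the expression (4.1) is

$$g(v)=\frac1{p(v)}\frac{\partial\theta}{\partial\log f(v)} .$$

Let $\phi_1,\phi_2,\phi_3$ be the corresponding gradients of the left-hand sides of (IC1)–(IC3). For instance, $\phi_1=f_1/(mp)$ on $V_1$ and $\phi_1=0$ elsewhere. In the pooled version, $\phi_3=0$. Define

$$Bh=Ah+\sum_j\phi_j\langle\phi_j,h\rangle,\qquad \psi=B^{-1}g,\qquad\sigma^2=\operatorname{Var}\psi_+(X,Y). \tag{5.1}$$

**Proposition 1.** *Under (C1) and (C2), the operator $B$ is invertible, $\mathbb E\psi_+=\theta$, and $\sigma^2/n$ is the Cramér–Rao bound for $\theta$ in the chosen version of the model.*

We call an estimator $T_n$ *efficient* if $\sqrt n(T_n-\theta)/\sigma\xrightarrow{d}N(0,1)$ along every sequence of models under consideration. Let $\hat\sigma$ be given by (5.1) for the fitted model, with $V$ reduced to the observed lines. Then $\hat\sigma/\sqrt n$ is the usual standard error based on the Fisher information. Finally, define

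$$H(x,y,z)=\frac{\mathbb P(X=x,Y=y,Z=z)}{p(x)p(y)p(z)},\qquad \beta=\frac2m\,\mathbb E\big[H(X,Y,Z)\,\psi_+(X,Y)\big]. \tag{5.2}$$

The numbers $\sigma$, $1/\sigma$ and $|\beta|$ are at most $n^{o(1)}$. For bounded factors, they are bounded.

**Theorem 1.** *Let (C1)–(C3) hold in either version of the model. With probability tending to 1, the estimator $\hat f$ exists and is unique. There are non-random numbers $b_n$ such that*

$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\{\psi_+(X_i,Y_i)-\theta\}+b_n+O_p(n^{-1/2-\gamma/3}), \tag{5.3}$$

$$b_n=\beta\,\frac m{n^2}+O\Big(n^{-\gamma/3}\Big\{\frac m{n^2}+\frac1{\sqrt n}\Big\}\Big). \tag{5.4}$$

*Moreover, $\hat\sigma/\sigma\xrightarrow{p}1$ and $\sqrt n(\hat\theta-\theta-b_n)/\sigma\xrightarrow{d}N(0,1)$. In particular, $\hat\theta$ is efficient if $m\le n^a$ for some $a<3/2$. For bounded factors, it is efficient if $m=o(n^{3/2})$.*

The next result shows that the bias term does not vanish, even for constant factors.

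**Theorem 2.** *Consider the reserve in the free version with $\delta=c=1/3$ and $\kappa=2/3$. Let $P$ be uniform on $S$ and let $m\to\infty$ through multiples of 3. Then $\beta$ has a limit which is at least $1/8$. Consequently, under (C3), the convergence $\sqrt n(\hat\theta-\theta)/\sigma\xrightarrow{d}N(0,1)$ holds if and only if $m=o(n^{3/2})$.*

The threshold $n^{3/2}$ belongs to maximum likelihood and can be passed by the jackknife.

**Theorem 3.** *Let (C1)–(C3) hold in either version and let $L>1/\gamma$. Then $\tilde\theta$ is efficient, and $\sqrt n(\tilde\theta-\theta)/\hat\sigma\xrightarrow{d}N(0,1)$.*

The exponent 2, in contrast, belongs to the model.

**Theorem 4.** *Consider the free version. Let (C2) hold and let $n^{2+\gamma}\le m\le n^{1/\gamma}$ for some $\gamma>0$. Let $\mathcal F_n$ be the set of normalized factors which satisfy (C1) and $\sigma\le C_1$. If the constant $C_1$ is large enough, then*

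$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\mathcal F_n}\mathbb P_f\Big(|T_n-\theta|\ge\frac{(\log n)^{1/3}}{\sqrt n}\Big)\ge\frac12,$$

*where the infimum is over all estimators.*

The proof uses the slow growth allowed by (C1). We do not claim Theorem 4 for the smaller class of bounded factors.

We finally return to continuous time. Let i.i.d. events have the density $f_1^*(x)f_2^*(y)f_3^*(x+y)$ on the triangle $\{x,y\ge0,\ x+y\le1\}$, normalized by

$$\int_{1-\kappa}^1(z-1+\kappa/2)f_3^*(z)\,dz=0 .$$

For the pooled version, assume that $f_3^*$ is constant on $[1-\kappa,1]$. Continue $f_3^*$ beyond 1 by its average over this interval. Let $\theta^*$ be the resulting mass of $\{x,y\le1-\delta,\ x+y>1\}$, divided by the mass of $\mathcal S$. Record each event as $(\lfloor(m+2)x\rfloor,\lfloor(m+2)y\rfloor)$, keep those in $S$, and condition on their number $n$.

**Corollary 1.** *Let the $f_j^*$ be positive and Hölder continuous of order $s\le1$ on $[0,1]$, and let $n/m^{2s}\to0$. If $m=o(n^{3/2})$, the reserve forecast satisfies $\sqrt n(\hat\theta-\theta^*)/\hat\sigma\xrightarrow{d}N(0,1)$ with $\hat\sigma=O_p(1)$. Under (C3) and with $L>1/\gamma$, the same holds for $\tilde\theta$.*

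For Lipschitz components, every grid with $n^{1/2}\ll m\ll n^{3/2}$ thus gives valid root-$n$ confidence intervals without any correction. Suitable grids exist for $\hat\theta$ whenever $s>1/3$ and for $\tilde\theta$ whenever $s>1/4$.

## 6 Conclusion

Smoothing is needed to recover the three components on a very fine grid, but not to estimate an aggregate forecast. For bounded effects, the classical extended chain ladder and its standard errors remain valid for $m=o(n^{3/2})$ periods. A jackknife extends this to $n^{2-\gamma}$ periods. In the free version under (C1), no method can improve the exponent 2.

The results are asymptotic and concern independent event counts and a given window $W$. They do not cover the excluded corners, claim sizes, or the boundary regime $m=n^{2+o(1)}$.

## A Technical appendix

The symbol $C$ denotes constants which depend only on the fixed quantities. We write $a\lesssim b$ if $a\le Ce^{C\sqrt{\log n}}\,b$, and $a=\tilde O(b)$ if $|a|\lesssim b$. This notation absorbs powers of $\log n$.

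An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. Our bounds of this kind are uniform, so polynomially many of them hold simultaneously w.o.p. Symbols introduced in Sections A.2–A.5 are local to these sections.

### A.1 Proof of Proposition 1 and Theorem 1

Put

$$\Delta=q-p,\qquad \varepsilon=\Big(\frac1n+\frac m{n^2}\Big)^{1/2},\qquad\zeta=\varepsilon^2+n^{-1/2}.$$

Under (C3), $\varepsilon\le\sqrt2\,n^{-\gamma/2}$. The norm $\|\cdot\|_\infty$ is the maximum over all of $V$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $L^1(q)$ and $L^2(q)$.

By (C1), every line has probability $\gtrsim1/m$ and the pooled line has probability $\gtrsim1$. Two unpooled lines of different types share at most one cell. Writing $P(v,v')$ for the probability of the intersection of lines of different types, we get

$$H\lesssim m,\qquad P(v,v')\lesssim p(v)p(v'),\qquad |\phi_j|\lesssim1. \tag{A.1}$$

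For a kernel $K$ on $V_1\times V_2\times V_3$ and signed measures $\mu,\mu'$ on $V$, define

$$K[\mu,\mu'](x)=\frac12\sum_{y,z}K(x,y,z)\{\mu(y)\mu'(z)+\mu'(y)\mu(z)\},\qquad x\in V_1,$$

and analogously on $V_2$ and $V_3$. The form $\int K[\mu,\mu']\,d\mu''$ is symmetric in its three arguments. We put

$$K\{\mu\}=\frac13\int K[\mu,\mu]\,d\mu=\sum_{x,y,z}K(x,y,z)\mu(x)\mu(y)\mu(z).$$

A non-random kernel is *admissible* if $|K|\lesssim H^*:=1+H$. As a kernel, $h_+$ means $h(x)+h(y)+h(z)$. Note that $H[p,p]=1$ and $(Hh_+)[p,p]=Ah$.

The target is $\theta=G\{p\}$ with $G(x,y,z)=w(x,y)\phi_1(x)\phi_2(y)\phi_0(z)$, where $\phi_0$ is the gradient of $\bar f_3$. We have $|G|\lesssim1$ and $g=G[p,p]$.

For a kernel $T$ on $V\times V$, write $T_\mu h=\int T(\cdot,v)h(v)\,d\mu(v)$. Define the following functions on $V$ by their values on $V_1,V_2,V_3$:

$$k_1=(1,0,-1),\qquad k_2=(0,1,-1),\qquad k_3=(x/m,\,y/m,\,-z/m).$$

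They satisfy $(k_i)_+=0$ on $S$. We use the first $J$ of them, with $J=3$ in the free version and $J=2$ in the pooled version.

The argument rests on two lemmas, which are proved at the end of this section.

**Lemma 1.** *Under (C1) and (C2), Proposition 1 and the following statements hold. For bounded factors, they hold with constants in place of $Ce^{C\sqrt{\log n}}$.*

*(i) $\langle h,Bh\rangle\gtrsim\langle h,h\rangle$, and the matrix $\Gamma=(\langle k_i,\phi_j\rangle)_{i,j\le J}$ satisfies $\|\Gamma^{-1}\|\lesssim1$.*

*(ii) $B=I+T_p$ and $B^{-1}=I-U_p$, where $|T|,|U|\lesssim1$ and $U(\cdot,v)=B^{-1}T(\cdot,v)$.*

*(iii) $A\psi=g-\lambda\phi_3$ for a number $\lambda$, and $\|\psi\|_\infty,\ |\lambda|,\ |\beta|,\ 1/\sigma\lesssim1$.*

**Lemma 2.** *Let (C1) and (C3) hold and let $K$ be admissible. Then w.o.p.:*

*(i) $\|K[q,q]-K[p,p]\|_\infty\lesssim\varepsilon$.*

*(ii) $\|K[\Delta,hq]\|_2\lesssim\varepsilon\|h\|_2$ for all $h$.*

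*(iii) $|K\{q\}-K\{p\}|\lesssim\zeta$.*

*(iv) For every $r$, the sum of $n^{-2}H^*(X_r,Y_s,Z_t)$ over those $(s,t)$ for which $r,s,t$ are not all distinct is $\lesssim\varepsilon^2$. The same holds with the three types permuted.*

We also use Hoeffding's inequality in the form

$$\Big|\int a\,d\Delta\Big|\lesssim n^{-1/2}\quad\text{w.o.p., for non-random $a$ with }\|a\|_\infty\lesssim1. \tag{A.2}$$

In Steps 1–6, we work on an event $\Omega$ of overwhelming probability on which all the instances of Lemma 2 and (A.2) used below hold.

*Step 1: Rewriting the likelihood equations.* Write $\hat f=f\nu/p$ with $\nu=(1+h)q$. The fitted cell probabilities are then $H(x,y,z)\nu(x)\nu(y)\nu(z)$, and $\hat\theta=G\{\nu\}$. Equation (3.1) says that $(1+h)H[\nu,\nu]=1$ on the observed lines. The constraints say that $\int\phi_j\,d(\nu-p)=0$. We combine these into a function on all of $V$:

$$F(h,q)=(1+h)H[\nu,\nu]-1+\sum_j\phi_j\int\phi_j\,d(\nu-p).$$

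Any zero of $F(\cdot,q)$ with $h>-1$ gives a solution of both sets of equations. To see this, integrate $F$ against $k_i\,dq$. The first two terms contribute nothing, because $(k_i)_+=0$ on $S$. The matrix $(\int k_i\phi_j\,dq)=\Gamma+\tilde O(n^{-1/2})$ is invertible. Hence the constraints hold, and then so does (3.1).

With $\xi_0=H[q,q]-1$, we have $F(h,q)=\xi+B_qh+R_q(h)$, where

$$\begin{aligned}
\xi&=\xi_0+\sum_j\phi_j\int\phi_j\,d\Delta,\\
B_qh&=(1+\xi_0)h+2H[q,hq]+\sum_j\phi_j\int\phi_jh\,dq,\\
R_q(h)&=2hH[q,hq]+(1+h)H[hq,hq].
\end{aligned}$$

By Lemma 2(i) and (A.2), $\|\xi_0\|_\infty$ and $\|\xi\|_\infty$ are $\lesssim\varepsilon$.

*Step 2: Inverting $B_q$.* If $m\gg n$, the measures $q$ and $p$ are nearly singular, and $B_q-B$ is not small. We show instead that a fixed power of $\mathcal E=B^{-1}(B_q-B)$ is small. A similar device is used for quadrature approximations of integral equations (Anselone, 1971). In this step, operator bounds refer to $\|\cdot\|_\infty$.

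Let $Qh=2H[\Delta,hq]$. Then

$$B_q=I+\xi_0+T_q+Q,\qquad \mathcal E=B^{-1}\xi_0+U_\Delta+Q-U_pQ, \tag{A.3}$$

where $\xi_0$ acts by multiplication. Since $H[q,q]$ and $H[p,q]$ are $\lesssim1$,

$$\|Qh\|_\infty\lesssim\max_{q(v)>0}|h(v)|\le\sqrt n\,\|h\|_2. \tag{A.4}$$

We need three further bounds.

- By symmetry, $U_pQh(v)=2\int H[U(v,\cdot)p,\Delta]\,h\,dq$. By (A.1), each value of $H[U(v,\cdot)p,\Delta]$ is an integral of the form (A.2). Hence $U_pQ=\tilde O(\varepsilon)$.
- The operator $U_\Delta U_\Delta$ has the kernel $\int U(v,\cdot)U(\cdot,v')\,d\Delta$ with respect to $\Delta$. Hence it is $\tilde O(\varepsilon)$.
- By Lemma 2(ii), $\|U_qQh\|_\infty\lesssim\|Qh\|_2\lesssim\varepsilon\|h\|_\infty$.

It follows that $\mathcal E=Q+U_\Delta+\tilde O(\varepsilon)=\tilde O(1)$ and $U_\Delta\mathcal E=\tilde O(\varepsilon)$. Thus $\mathcal E^2=Q\mathcal E+\tilde O(\varepsilon)$. By induction, $\mathcal E^d=Q^{d-1}\mathcal E+\tilde O(\varepsilon)$ for each fixed $d$.

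By (A.4) and Lemma 2(ii), $Q^{d-1}=\tilde O(\sqrt n\,\varepsilon^{d-2})$. We fix $d\ge3+1/\gamma$ and obtain $\mathcal E^d=\tilde O(\varepsilon)$. The operator

$$\Pi=\sum_{i=0}^{d-1}(-\mathcal E)^iB^{-1}$$

satisfies $\Pi B_q=I-(-\mathcal E)^d$. Therefore $\Pi$ and $B_q$ are invertible, and $\Pi$ and $B_q^{-1}$ are $\tilde O(1)$.

The values of $B_qh$ on observed lines depend only on the values of $h$ there. The induced operator on $L^2(q)$ is self-adjoint, and its inverse is $\tilde O(1)$ on $L^\infty(q)$. By duality and interpolation,

$$\|h\|_1\lesssim\|B_qh\|_1,\qquad\|h\|_2\lesssim\|B_qh\|_2. \tag{A.5}$$

*Step 3: Existence.* Consider the map

$$\Psi(h)=h-\Pi F(h,q)=(-\mathcal E)^dh-\Pi\xi-\Pi R_q(h).$$

For $\|h\|_\infty,\|h'\|_\infty\lesssim\varepsilon$, we have the pointwise bound

$$|R_q(h')-R_q(h)|\lesssim\varepsilon\big(|h'-h|+H[q,|h'-h|q]\big). \tag{A.6}$$

Hence $\Psi$ has Lipschitz constant $\tilde O(\varepsilon)$ on the ball of radius $2\|\Pi\xi\|_\infty\lesssim\varepsilon$, and it maps this ball into itself. Its fixed point is a zero of $F(\cdot,q)$. From now on, $h$ denotes this fixed point. The iterates $h^{[t]}=\Psi^t(0)$ satisfy

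$$\|h\|_\infty\lesssim\varepsilon,\qquad\|h^{[t]}-h\|_\infty\lesssim\varepsilon^{t+1}\quad\text{for each fixed }t. \tag{A.7}$$

*Step 4: Standard error and uniqueness.* Let $u=1+h$. On the observed lines, the fitted model has

$$\hat Aa=a+2uH[\nu,a\nu],\qquad\hat\phi_j=u\phi_j,\qquad\hat g=uG[\nu,\nu].$$

Thus $\hat B=B_q+\tilde O(\varepsilon)$ on $L^\infty(q)$, and $\hat B^{-1}=\tilde O(1)$ there. By Lemma 2(i) and (A.2), $\hat g=g+\tilde O(\varepsilon)$ and

$$B_q\psi=(H\psi_+)[q,q]+\sum_j\phi_j\int\phi_j\psi\,dq=g+\tilde O(\varepsilon).$$

Hence $\hat\psi=\psi+\tilde O(\varepsilon)$ on the observed lines. For $i=1,2$, the $i$-th fitted moment of $\hat\psi_+$ is

$$(H\hat\psi_+^i)\{\nu\}=(H\psi_+^i)\{q\}+\tilde O(\varepsilon)=\mathbb E\psi_+^i+\tilde O(\varepsilon).$$

As $\sigma\gtrsim1$, this gives $\hat\sigma/\sigma\to1$ in probability.

Any other solution is positive on the observed lines, so it equals $\hat fe^{k}$ for some function $k$ on these lines. Let $\hat P$ be our fitted table. The two tables have equal line totals, so

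$$\sum\hat P\,(e^{k_+}-1)\,k_+=0.$$

All terms are nonnegative. Hence $k_+=0$ on the support of $\hat P$, and $\hat Ak=0$.

Since $\hat B$ is invertible and $\hat B-\hat A$ has rank at most $J$, the null space of $\hat A$ has dimension at most $J$. It contains $k_1,\dots,k_J$. These are linearly independent on the observed lines, because $(\int k_i\phi_j\,dq)$ is invertible. Thus $k$ is a combination of the $k_i$. In the free version, the same invertibility shows that some $z\ne\bar z$ in $W$ is observed. The strict monotonicity used in Section 2, together with (IC1)–(IC3), now gives $k=0$.

*Step 5: The remainder and its variance.* Define the admissible kernel

$$D(x,y,z)=G(x,y,z)-\lambda\phi_3(z)-(H\psi_+)(x,y,z).$$

By Lemma 1(iii) and $\int\phi_3\,dp=0$, we have $D[p,p]=0$. The likelihood equations give $(H\psi_+)\{\nu\}=\int\psi\,dq$, and the constraints give $\int\phi_3\,d\nu=0$. We obtain the exact identity

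$$\hat\theta=\frac1n\sum_{i=1}^n\psi_+(X_i,Y_i)+D\{\nu\}. \tag{A.8}$$

Let $\rho=D\{\nu\}$ on $\Omega$ and $\rho=0$ otherwise, so that $|\rho|\lesssim1$. Put $b_n=\mathbb E\rho$.

Replace one observation by an independent copy, and mark the resulting quantities by a prime. We work on $\Omega\cap\Omega'$. The measure $q'-q$ has total variation at most $6/n$. For admissible $K$, this gives $K[q'-q,q'-q]=\tilde O(m/n^2)$, and so

$$2K[q,q']=K[q,q]+K[q',q']+\tilde O(\varepsilon^2).$$

With $\mu=q+q'$, we conclude that $H^*[\mu,\mu]\lesssim1$ and that $D[q,q]$, $D[q,q']$ and $D[q',q']$ are $\tilde O(\varepsilon)$ on $V$. By (A.7), also

$$\|D[\nu,\nu]\|_\infty+\|D[\nu,\nu']\|_\infty+\|D[\nu',\nu']\|_\infty\lesssim\varepsilon. \tag{A.9}$$

Next, symmetry of the trilinear form yields

$$\|F(h',q)-F(h',q')\|_1\lesssim\int H[\mu,|q'-q|]\,dq+\frac1n=\int H[\mu,q]\,d|q'-q|+\frac1n\lesssim\frac1n.$$

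Since $F(h',q')=0=F(h,q)$, the function on the left equals $B_q(h'-h)+R_q(h')-R_q(h)$. By (A.6) and symmetry, $\|R_q(h')-R_q(h)\|_1\lesssim\varepsilon\|h'-h\|_1$. Hence (A.5) gives $\|h'-h\|_1\lesssim1/n$.

Consequently, $\nu'-\nu=(h'-h)q+(1+h')(q'-q)$ has total variation $\lesssim1/n$. By (A.9),

$$|\rho'-\rho|=\frac13\Big|\int\big(D[\nu,\nu]+D[\nu,\nu']+D[\nu',\nu']\big)\,d(\nu'-\nu)\Big|\lesssim\frac\varepsilon n .$$

The Efron–Stein inequality (Steele, 1986) bounds $\operatorname{Var}\rho$ by half the sum of $\mathbb E(\rho'-\rho)^2$ over the $n$ possible replacements. Therefore

$$\operatorname{Var}\rho\lesssim\varepsilon^2/n.$$

Together with (A.8), this proves (5.3).

*Step 6: The mean of the remainder.* Let $a$ be non-random with $\|a\|_\infty\lesssim1$. We have $\int a\xi_0\,dq=(Ha_+)\{q\}-\int a\,dq$ and $(Ha_+)\{p\}=\int a\,dp$. By Lemma 2(iii) and (A.2),

$$\int a\xi_0\,dq=\tilde O(\zeta). \tag{A.10}$$

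In particular, $\|T_q\xi_0\|_\infty\lesssim\zeta$. From $F(h,q)=0$ and (A.3),

$$B_q(h+\xi_0)=(\xi_0-\xi)-R_q(h)+\xi_0^2+T_q\xi_0+Q\xi_0 .$$

Every term on the right is $\tilde O(\zeta)$ in $L^2(q)$. By (A.5), $\|h+\xi_0\|_2\lesssim\zeta$. Hence (A.10) also holds with $h$ in place of $\xi_0$.

Each value of $D[p,hq]$ has the form $\int ah\,dq$ with such an $a$. Adding the bound of Lemma 2(ii) for $D[\Delta,hq]$, we get $\|D[q,hq]\|_2\lesssim\zeta$. Now expand:

$$\begin{aligned}
D\{\nu\}&=D\{q\}+\int hD[q,q]\,dq+\int hD[q,hq]\,dq+D\{hq\}\\
&=D\{q\}-\int\xi_0D[q,q]\,dq+\tilde O(\varepsilon\zeta).
\end{aligned} \tag{A.11}$$

The two leading terms are always bounded by a power of $n$. We may therefore take expectations and neglect the complement of $\Omega$. Put

$$\tau=\mathbb ED(X,Y,Z)=(HD)\{p\}=-m\beta/2+\tilde O(1).$$

Consider first $D\{q\}=n^{-3}\sum_{r,s,t}D(X_r,Y_s,Z_t)$. Terms with three distinct indices have mean zero. Terms with exactly two equal indices have mean $\tilde O(1)$ by (A.1). Thus

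$$\mathbb ED\{q\}=\tau/n^2+\tilde O(1/n).$$

The part of the integral in (A.11) over $V_1$ has mean $\mathbb E\big[\xi_0(X_1)\,D[q,q](X_1)\big]$. Each factor has the form $n^{-2}\sum_{s,t}K(X_1,Y_s,Z_t)$, where $K=H-1$ or $K=D$, and in both cases $K[p,p]=0$. By Lemma 2(i) and (iv), we may keep only the terms with $1,s,t$ distinct, at a cost of $\tilde O(\varepsilon^3)$. It remains to sum

$$n^{-4}\,\mathbb E\big[(H-1)(X_1,Y_s,Z_t)\,D(X_1,Y_{s'},Z_{t'})\big].$$

There are four cases.

- If $\{s,t\}$ and $\{s',t'\}$ are disjoint, the expectation is zero.
- If they share exactly one index, integrating out the two other observations leaves a product of two factors which are $\tilde O(1)$. There are $O(n^3)$ such terms.
- If $(s',t')=(t,s)$, the expectation is $\tilde O(1)$. Indeed, the law of $(Y,Z)$ is $\lesssim p\otimes p$ and $H^*[p,p]=2$.
- If $(s',t')=(s,t)$, the expectation is $((H-1)D)\{p\}=\tau$. There are $(n-1)(n-2)$ such terms.

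The part over $V_1$ thus has mean $\tau/n^2+\tilde O(1/n+\varepsilon^3)$. The same computation applies to $V_2$ and $V_3$. Since $1/n+\varepsilon^3\le\varepsilon\zeta$,

$$b_n=(1-3)\frac\tau{n^2}+\tilde O(\varepsilon\zeta)=\beta\frac m{n^2}+\tilde O(\varepsilon\zeta).$$

This proves (5.4). As $|\psi_+|/\sigma\lesssim1$, Lyapunov's theorem gives the normal limit. The efficiency statements follow from (5.4) and Lemma 1(iii). Only the two lemmas are left to prove.

**Proof of Lemma 1.** Consider first the free version. We claim that, for $m\ge m_0$ and every $h$, there is $k\in\operatorname{span}(k_1,k_2,k_3)$ with

$$m^{-1}\sum_{V}(h-k)^2\le Cm^{-2}\sum_Sh_+^2 . \tag{A.12}$$

Suppose not. Along some sequence $m\to\infty$, there are then functions $h$ which are orthogonal to the $k_i$ in counting measure and satisfy $m^{-1}\sum h^2=1$ and $m^{-2}\sum_Sh_+^2\to0$. Let $\tilde h(v)$ be $h(v)$ minus the average of $h_+$ over the line $v$. Every line has at least $m/C$ cells, so $m^{-1}\sum(h-\tilde h)^2\to0$.

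The number $-\tilde h(v)$ is the sum of the averages of the other two components of $h$ over two intervals. These intervals have length at least $m/C$, and their endpoints move by at most one when $v$ moves by one. By the Cauchy–Schwarz inequality,

$$|\tilde h|\le C,\qquad|\tilde h(v)-\tilde h(v')|\le C(|v-v'|/m)^{1/2}$$

for lines of the same type. By the Arzelà–Ascoli theorem, a subsequence of the rescaled functions converges uniformly to a continuous triple $\eta=(\eta_1,\eta_2,\eta_3)$. This triple has norm one, is orthogonal to $(1,0,-1)$, $(0,1,-1)$ and $(x,y,-z)$, and satisfies

$$\eta_1(x)+\eta_2(y)+\eta_3(x+y)=0\quad\text{on }\mathcal S.$$

Applying $\partial_x\partial_y$ in the sense of distributions shows that $\eta_3$ is affine. Then $\eta_1$ and $\eta_2$ are affine with the opposite slope. So $\eta$ lies in the span of the three triples to which it is orthogonal. This contradiction proves (A.12).

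By (IC1)–(IC3), the matrix $\Gamma$ is triangular. Its off-diagonal entries are bounded by 1, and its diagonal entries are $1$, $1$ and $-m^{-3}\sum_W(z-\bar z)^2f_3(z)$. Hence $\|\Gamma^{-1}\|\lesssim1$. With $k$ from (A.12) and norms in $L^2(p)$, we obtain

$$\|h-k\|^2\lesssim\mathbb Eh_+^2,\qquad\|k\|\lesssim\sum_j|\langle\phi_j,k\rangle|\lesssim\sum_j|\langle\phi_j,h\rangle|+\|h-k\|.$$

This proves (i) in the free version. In the pooled version, $\Gamma$ is the identity. Moreover, $\langle h,Bh\rangle$ is the quadratic form of the free version, restricted to functions which are constant on $W$. So (i) holds there as well.

For (ii), take

$$T(v,v')=\frac{P(v,v')}{p(v)p(v')}+\sum_j\phi_j(v)\phi_j(v'),$$

where the first term is omitted for lines of the same type. Then $|T|\lesssim1$ by (A.1). The operator $I-B^{-1}=B^{-1}T_p=T_p-T_pB^{-1}T_p$ has the kernel

$$U(v,v')=T(v,v')-\langle T(v,\cdot),B^{-1}T(\cdot,v')\rangle,$$

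which is $\tilde O(1)$ by (i).

It follows that $\|\psi\|_\infty\lesssim1$, and hence $|\beta|\lesssim1$. The function $g$ has $p$-integral $\theta$ over each $V_j$, so $\langle k_i,g\rangle=0$ for $i=1,2$. Pairing $B\psi=g$ with $k_i$ gives $\langle\phi_i,\psi\rangle=0$ for $i=1,2$. Therefore $A\psi=g-\lambda\phi_3$ with $\lambda=\langle\phi_3,\psi\rangle=\tilde O(1)$.

In particular, $\mathbb E[\psi_+\mid X]=g(X)$ and $\mathbb E\psi_+=\theta$. Rows with $x\le\delta m$ have no future cells in $I_1\times I_2$, so $g$ vanishes on them. By (C1) and (C2),

$$\sigma^2\ge\operatorname{Var}g(X)\ge\theta^2\,\mathbb P(X\le\delta m)\gtrsim1 .$$

All these bounds involve only fixed powers of $\max f$ and $1/\min f$, which gives the statement for bounded factors.

Finally, consider a smooth curve of normalized factors through $f$ with logarithmic derivative $h$. Its score is $h_+$, and $\langle\phi_j,h\rangle=0$ for all $j$. The derivative of $\theta$ along it is

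$$\langle g,h\rangle=\langle\psi,Bh\rangle=\mathbb E[(\psi_+-\theta)h_+].$$

The function $\psi_+-\theta$ is itself the score of the curve proportional to $Pe^{t\psi_+}$. Hence the Cramér–Rao bound is $\sigma^2/n$. □

**Proof of Lemma 2.** We use two published inequalities.

*Decoupling* (de la Peña and Montgomery-Smith, 1995, Theorem 1). Let $\Sigma$ be a sum of Banach space valued terms $a_{i_1\dots i_k}(O_{i_1},\dots,O_{i_k})$ over distinct indices, where the $O_i$ are independent. Let $\Sigma^{\rm dec}$ be the same sum with the $k$ arguments taken from $k$ independent copies of the sequence. Then $\mathbb P(\|\Sigma\|\ge t)\le C_k\mathbb P(C_k\|\Sigma^{\rm dec}\|\ge t)$, where $C_k$ depends only on $k$.

*Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). Let $M_i$ be independent centred $n\times n$ matrices with spectral norm at most $R$. If $\|\sum\mathbb EM_iM_i^\top\|$ and $\|\sum\mathbb EM_i^\top M_i\|$ are at most $v$, then $\mathbb P(\|\sum M_i\|\ge t)\le2n\exp\{-t^2/(2v+2Rt/3)\}$.

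In the *decoupled sample*, the $X$'s, $Y$'s and $Z$'s come from three independent copies of the data. Our argument uses only (A.1), which is symmetric in the three types. It thus suffices to treat one assignment of roles. Put $\Lambda=1+m/n=n\varepsilon^2$ and

$$\bar K(x,y)=\sum_zK(x,y,z)p(z),\qquad\tilde K=K-\bar K.$$

Then $|\bar K|\lesssim1$ and $\tilde K$ is admissible.

*Proof of (iv).* Consider averages such as

$$\frac1n\sum_sH^*(x,Y_s,z)\qquad\text{or}\qquad\frac1n\sum_sH^*(x,Y_s,Z_s), \tag{A.13}$$

in which one or two arguments are random and the others are fixed. The summands are i.i.d. and nonnegative. By (A.1), they are $\lesssim m$ and have mean $\lesssim1$. By Bernstein's inequality and a union bound, all these averages are $\lesssim\Lambda$ w.o.p. This holds for the actual and for the decoupled sample. Each of the cases $s=r$, $t=r$ and $s=t$ in (iv) contributes at most $1/n$ times such an average. This proves (iv) for both samples.

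*Proof of (i).* At a row $x$, the difference in (i) equals

$$n^{-2}\sum_{s,t}\tilde K(x,Y_s,Z_t)+\sum_y\bar K(x,y)\Delta(y).$$

The second term is covered by (A.2). In the first, the terms with $s=t$ contribute $\tilde O(\varepsilon^2)$ in both samples. By decoupling, it suffices to bound the first term for the decoupled sample.

Condition on $Y$'s for which the first average in (A.13) is $\lesssim\Lambda$ for all $x$ and $z$. The term is then $n^{-1}\sum_ta(Z_t)$, where $a(z)=n^{-1}\sum_s\tilde K(x,Y_s,z)$. We have $\mathbb Ea(Z)=0$, $|a|\lesssim\Lambda$ and $\mathbb E|a(Z)|\lesssim1$. Bernstein's inequality gives the bound $\tilde O(\sqrt{\Lambda/n}+\Lambda/n)=\tilde O(\varepsilon)$. This proves (i) for both samples. In particular, $H^*[q,q]\le3$ w.o.p. for both.

*Proof of (ii).* The operator in (ii) is half the sum of six operators, one of which is

$$h\mapsto\sum_{y,z}K(\cdot,y,z)h(y)q(y)\Delta(z).$$

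Its norm is at most the spectral norm of the $n\times n$ matrix with $(r,s)$ entry $n^{-2}\sum_t\tilde K(X_r,Y_s,Z_t)$.

The squared spectral norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. The terms with a repeated index have row sums $\lesssim\varepsilon^2$ by (iv) and column sums $\lesssim1$ by (i). They contribute $\tilde O(\varepsilon)$ in both samples, so we may again decouple.

Condition on $X$'s and $Y$'s for which the averages (A.13) over a single $X$ or $Y$ argument are $\lesssim\Lambda$. The decoupled matrix is $n^{-1}\sum_tM(Z_t)$, where $M(z)_{rs}=\tilde K(X_r,Y_s,z)/n$. The summands are independent and centred. The absolute row and column sums of $M(z)$ are $\lesssim\Lambda$, so $\|M(z)\|\lesssim\Lambda$. Moreover, $\mathbb E|M(Z)_{rs}|\lesssim1/n$. Therefore

$$\|\mathbb EMM^\top\|\le\max_r\mathbb E\sum_s|M_{rs}|\sum_{r'}|M_{r's}|\lesssim\Lambda,$$

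and likewise for $\mathbb EM^\top M$. The matrix Bernstein inequality gives the bound $\tilde O(\varepsilon)$.

*Proof of (iii).* Subtracting a constant from $K$, we may assume that $K\{p\}=0$. By (iv), terms with a repeated index contribute $\tilde O(\varepsilon^2)$, so we may decouple. We then have

$$K\{q\}=\int_{V_3}K[q,q]\,d\Delta+\sum_{x,y}\bar K(x,y)q(x)\Delta(y)+\sum_{x,y}\bar K(x,y)\Delta(x)p(y).$$

By (i), $K[q,q]=\tilde O(1)$ on $V_3$ w.o.p., and this event depends only on the $X$'s and $Y$'s. Each term is therefore, conditionally on the other two sequences, a centred average of i.i.d. variables which are $\tilde O(1)$. Hoeffding's inequality bounds it by $\tilde O(n^{-1/2})$. □

### A.2 Proof of Theorem 2

Let $m=3R$ and use the coordinates $a_1=x-R$, $a_2=y-R$ and $a_3=2R-z$. Then

$$S=\{a\in\mathbb Z^3:a_1+a_2+a_3=0,\ |a_j|\le R\},$$

and $W=I_3$. A line with coordinate $a$ has $2R+1-|a|$ cells. We have $|S|=3R^2+3R+1$ and $|S|\theta=R(R+1)/2$.

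Since $P$ is uniform, the sum of $\psi_+$ over a line $v$ is $|S|p(v)\{g(v)-\lambda\phi_3(v)\}$. The function $|S|pg$ equals $\max(a,0)$ on rows and columns and $|S|\theta/(2R+1)$ on diagonals. The function $p\phi_3$ is odd in $a_3$.

Permutations of the coordinates and the map $a\mapsto-a$ preserve $P$ and $H$. Let $\bar\psi_+$ be the average of $\psi_+$ over these twelve symmetries. Then $\mathbb E[H\psi_+]=\mathbb E[H\bar\psi_+]$. The sum of $\bar\psi_+$ over any line with coordinate $a$ is

$$\frac{|a|}3+\frac{R(R+1)}{6(2R+1)} .$$

Direct summation shows that $t=|a_1|+|a_2|+|a_3|$ has the sum $2R(R+1)$ over every line. A function of the form $h_+$ is determined by its line sums, because $Ah=0$ implies $\mathbb Eh_+^2=0$. Comparing line sums, we find

$$\bar\psi_+=\Big\{\frac{2R+1}{6R(R+1)}+\frac1{12(2R+1)}\Big\}t-\frac13 .$$

On $S$, we have $H=|S|^2/\prod_j(2R+1-|a_j|)$. Convergence of Riemann sums gives

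$$\beta\to2\,\mathbb E\Big[\Big(\frac38t-\frac13\Big)\frac3{\prod_j(2-|a_j|)}\Big],$$

where $a$ is now uniform on the real hexagon with $R=1$.

Given the direction of $a$, the variable $t$ has density $t/2$ on $[0,2]$. The first factor thus has conditional mean $1/6$. The second factor is at least $3/8$. Both increase along rays, so their conditional covariance is nonnegative. The limit is therefore at least $2\cdot\frac16\cdot\frac38=\frac18$.

As $\sigma$ is bounded above and below, the last assertion follows from Theorem 1. □

### A.3 Proof of Theorem 3

We show that the bias is almost a polynomial in the reciprocal sample size. Choose $\gamma'\in(1/L,\gamma)$ and put $n_0=\lceil n^{1-\gamma'/2}\rceil\ge\sqrt n$. Keep $m$, $f$ and $w$ fixed, and let the sample size $N$ vary in $[n_0,n]$. Then $m\le N^{2-(\gamma-\gamma')}$, and (C1) holds at sample size $N$ with the constant $\sqrt2C_0$. Section A.1 thus applies uniformly in $N$, with one choice of $d$. Let $b_N$ be the corresponding mean remainder. It tends to zero uniformly in $N$.

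For fixed $t$, consider

$$\rho_t(q)=D\{(1+h^{[t]})q\}.$$

The map $F$ is polynomial in $(h,q)$, and $\Pi$ is polynomial in $q$. Hence $\rho_t$ is a polynomial in $q$ whose degree is at most a constant $d_*$. Its coefficients do not depend on $N$. We have $\rho_t(p)=0$, because $F(0,p)=0$ and $D\{p\}=0$.

By (A.1) and Lemma 1, $|\rho_t(q)|\le n^C$ for every possible sample. By (A.7), we can therefore fix $t$ so large that

$$b_N=\mathbb E\rho_t(q)+O(1/n)\quad\text{uniformly in }N\in[n_0,n].$$

The expectation of a monomial of degree at most $d_*$ in empirical frequencies is a polynomial in $1/N$ of degree less than $d_*$. This follows by grouping its terms according to which observation indices coincide. The constant term is the value of the monomial at $p$. Thus

$$\mathbb E\rho_t(q)=\pi(n_0/N)$$

for a polynomial $\pi$ of degree less than $d_*$ with $\pi(0)=0$.

For large $n$, we may take $N=in_0$ with $i=1,\dots,d_*$, which gives $|\pi(1/i)|\le1$. By Lagrange interpolation, the coefficients of $\pi$ are bounded by a constant.

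The weights in (4.2) sum to one and annihilate $j\mapsto j^i$ for $1\le i<L$. Hence

$$\sum_{j=1}^L(-1)^{j-1}\binom Ljb_{n/j}=O\big((n_0/n)^L+1/n\big)=O(n^{-L\gamma'/2}+1/n).$$

Now apply (5.3) to each of the finitely many blocks. For each $j$, the linear terms of the blocks average to the linear term of the full sample. Since $L\gamma'>1$, there is $\eta>0$ such that

$$\tilde\theta-\theta=\frac1n\sum_{i=1}^n\{\psi_+(X_i,Y_i)-\theta\}+O_p(n^{-1/2-\eta}).$$

The theorem follows from $\sigma\gtrsim1$, Lyapunov's theorem and $\hat\sigma/\sigma\to1$. □

### A.4 Proof of Theorem 4

That finite information bounds can be unattainable was shown in other models by Ritov and Bickel (1990). We compare the uniform distribution $P_0$ on $S$ with a mixture of random Riesz products. The three factors oscillate at common frequencies. This raises the level of the observed table by an amount which the extrapolation does not reproduce.

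Let $f^0$ be the constant normalized factors of $P_0$ and $\theta_0$ their target. By (C2), $\theta_0\ge1/C$. By Lemma 1, $f^0\in\mathcal F_n$ for large $n$ and $C_1$.

*Step 1: The alternatives.* Put

$$\alpha=(\log n)^{0.45}n^{-1/2},\qquad M=\lfloor n/\log n\rfloor.$$

Then $M\alpha^2\to0$, $M\alpha^3\sim(\log n)^{0.35}n^{-1/2}$ and $e^{Cn\alpha^2}=n^{o(1)}$. Let $(\omega_l,\varphi_{l1},\varphi_{l2})$, $l\le M$, be independent and uniform on $[0,2\pi)^3$. We write $\mathsf P$ and $\mathsf E$ for their law and expectation. Set $\varphi_{l3}=\varphi_{l1}+\varphi_{l2}$ and

$$R_j(v)=\prod_{l\le M}\{1+\alpha\cos(\omega_lv+\varphi_{lj})\},\qquad v\in I_j.$$

Let $P_R$ be the distribution on $S$ which is proportional to $R_1(x)R_2(y)R_3(x+y)$. The function

$$r(a,b)=\frac{(1+\alpha\cos a)(1+\alpha\cos b)(1+\alpha\cos(a+b))}{1+\alpha^3/4}$$

has mean one. Its other Fourier coefficients are $O(\alpha)$ and are supported on $\mathcal K=\{-2,\dots,2\}^2\setminus\{0\}$.

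For a cell $e=(x,y)$, put $r_l(e)=r(\omega_le+\varphi_l)$ with $\varphi_l=(\varphi_{l1},\varphi_{l2})$. Let $\mathcal Z_j=\sum_eP_0(e)\prod_{l\le j}r_l(e)$. Then $(\mathcal Z_j)$ is a martingale with $\mathcal Z_0=1$, and

$$P_R/P_0=\mathcal Z_M^{-1}\prod_{l\le M}r_l .$$

The product $\prod_lr_l(e)$ has second moment at most $(1+C\alpha^2)^M\le C$. Its values at $e$ and $e'$ are uncorrelated unless $k\cdot(e-e')=0$ for some $k\in\mathcal K$. This exception concerns a fraction $O(1/m)$ of all pairs of cells. Hence

$$\operatorname{Var}\mathcal Z_M\le C/m. \tag{A.14}$$

The same computation applies to $R_j(v)$ and $R_1(x)R_2(y)$, which have mean one. Their averages with bounded non-random weights are within $O_p(m^{-1/2})$ of their means.

*Step 2: The target under the alternatives.* Consider the function

$$b\mapsto m^{-2}\sum_{z\in W}(z-\bar z)R_3(z)e^{-b(z-\bar z)/m}.$$

It is $O_p(m^{-1/2})$ at zero. With probability tending to 1, its derivative is at most $-1/C$ on $[-1,1]$. Its root is therefore $O_p(m^{-1/2})$. It follows that the normalized factors of $P_R$ are

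$$f_1^0R_1,\qquad f_2^0R_2,\qquad f_3^0R_3(1+\alpha^3/4)^{-M},$$

each up to a factor which is uniformly $1+O_p(m^{-1/2})$. Consequently,

$$\theta=\theta_0(1+\alpha^3/4)^{-M}+O_p(m^{-1/2}).$$

With $\mathsf P$-probability tending to 1, we thus have

$$\theta_0-\theta\ge2(\log n)^{1/3}n^{-1/2}. \tag{A.15}$$

*Step 3: The alternatives belong to $\mathcal F_n$.* Each $\log R_j(v)$ is a sum of $M$ independent terms of size at most $2\alpha$ and mean $O(\alpha^2)$. By Hoeffding's inequality and $m\le n^{1/\gamma}$,

$$\max_{j,v}|\log R_j(v)|=O_p\big(\sqrt{M\alpha^2\log n}\big)=o_p\big(\sqrt{\log n}\big).$$

So (C1) holds with probability tending to 1. For each fixed positive integer $i$, we have $\mathsf ER_j(v)^i=(1+O(\alpha^2))^M\to1$. Hence $m^{-1}\sum_V(f-f^0)^4\to0$ in probability.

Write $p(v)=f(v)s(v)/m$. Here $s(v)$ is $1/m$ times the sum, over the line $v$, of the product of the other two factors. By the Cauchy–Schwarz inequality, $s-s^0\to0$ uniformly in probability. The function $s^0$ belongs to $f^0$ and is bounded above and below. It follows that $\|g\|_\infty\le C$ with probability tending to 1. Moreover, $\phi_j=\ell_j/s$ for bounded non-random functions $\ell_j$.

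Multiplication by $\sqrt{fs}$ maps $L^2(p)$ isometrically onto $\ell^2(V)$ with weights $1/m$. It turns $B-I$ into the operator with kernel

$$\Big(\frac{f(v)f(v')}{s(v)s(v')}\Big)^{1/2}\Big\{f(v'')+\sum_j\ell_j(v)\ell_j(v')\Big\}.$$

Here $v''$ is the third line through the cell in which two lines $v,v'$ of different types meet. The term $f(v'')$ is omitted if there is no such cell.

By Hölder's inequality with exponents $8,8,4$, the Hilbert–Schmidt distance between this kernel and the one for $f^0$ tends to zero in probability. By Lemma 1 for $f^0$, the smallest eigenvalue of $B$ is therefore at least $1/C$ with probability tending to 1. On this event and with $\|g\|_\infty\le C$,

$$\sigma^2\le\langle\psi,B\psi\rangle=\langle g,B^{-1}g\rangle\le C.$$

*Step 4: One frequency cannot be detected.* Let $e_1,\dots,e_n$ be drawn from $P_0$, with expectation $\mathbb E_0$. Define

$$\Xi(\omega,\varphi)=1(|\sin\omega|\ge1/n)\prod_{i=1}^nr(\omega e_i+\varphi),\qquad\bar\Xi=\mathsf E\,\Xi(\omega_1,\varphi_1).$$

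We claim that, under $P_0$,

$$\bar\Xi^M\to1\ \text{in probability},\qquad\sup\Xi\le n^{o(1)}\ \text{with probability tending to 1}. \tag{A.16}$$

Let $\chi$ be the characteristic function of $P_0$. Summing geometric series along rows or columns gives

$$|\chi(u)|\le C\min\{1,(m|\sin(u_j/2)|)^{-1}\},\qquad j=1,2.$$

Put $\mu=\mathbb E_0r(\omega e_1+\varphi)-1$. Then $|\mu|\le C\alpha/(m|\sin\omega|)$. On the set $\{|\sin\omega|\ge1/n\}$, it follows that $n|\mu|\to0$ uniformly. The integral of $n|\mu|$ over this set is at most $Cn\alpha\log n/m=o(1/n)$. Hence $\mathbb E_0\bar\Xi=1+O(1/n)$.

For two independent frequency-phase pairs, let $\varsigma$ be the $P_0$-covariance of $r(\omega e_1+\varphi)$ and $r(\omega'e_1+\varphi')$. Then

$$|\varsigma|\le C\alpha^2\sum_{k,k'\in\mathcal K}\{|\chi(k\omega+k'\omega')|+|\chi(k\omega)|\}.$$

Each argument of $\chi$ has a coordinate which is uniform modulo $2\pi$. Therefore $|\varsigma|\le C\alpha^2$ and $\mathsf E|\varsigma|\le C\alpha^2\log m/m$. When both indicators equal one, the covariance of the two values of $\Xi$ is

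$$\{(1+\mu)(1+\mu')+\varsigma\}^n-\{(1+\mu)(1+\mu')\}^n .$$

Its absolute value is at most $Cn|\varsigma|e^{Cn\alpha^2}$. Thus $\operatorname{Var}_0\bar\Xi\le n^{o(1)}/m=o(n^{-2})$. Since $M=o(n)$, the first claim in (A.16) follows.

Let $\chi_n$ be the empirical characteristic function. From $\log r\le r-1$, we get

$$\log\Xi\le Cn\alpha\max_{k\in\mathcal K}|\chi_n(k\omega)|.$$

The functions $\omega\mapsto(\chi_n-\chi)(k\omega)$ are $Cm$-Lipschitz. Hoeffding's inequality on a grid of mesh $1/(mn)$ bounds them uniformly by $C\sqrt{\log n/n}$, with probability tending to 1. Also $|\chi(k\omega)|\le Cn/m$ when $|\sin\omega|\ge1/n$. Hence $\log\sup\Xi\le C(\log n)^{0.95}$, which proves the second claim.

*Step 5: The mixture cannot be detected.* Let $\tau$ be the first $j$ with $\mathcal Z_j>1+1/(n\log n)$, and let $\tau=\infty$ if there is none. By (A.14) and the maximal inequality for martingales,

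$$\mathsf P(\tau\le M)\le Cn^{-\gamma}\log^2n .$$

Write $\Xi_l=\Xi(\omega_l,\varphi_l)$. The likelihood ratio of the mixture $\mathsf EP_R^{\otimes n}$ with respect to $P_0^{\otimes n}$ is at least

$$e^{-1/\log n}\,\mathsf E\Big[1(\tau>M)\prod_{l\le M}\Xi_l\Big]=e^{-1/\log n}\Big(\bar\Xi^M-\sum_{j\le M}\bar\Xi^{M-j}\,\mathsf E\Big[1(\tau=j)\prod_{l\le j}\Xi_l\Big]\Big).$$

The sum on the right is at most

$$\max(1,\bar\Xi^M)\cdot\sup\Xi\cdot\sum_{j\le M}\mathsf E\Big[1(\tau=j)\prod_{l<j}\Xi_l\Big].$$

The last sum has $\mathbb E_0$-mean at most $\sum_j\mathsf E[1(\tau=j)\mathcal Z_{j-1}^n]\le2\,\mathsf P(\tau\le M)$. By (A.16), the whole product tends to zero in probability. The likelihood ratio is therefore at least $1-o_p(1)$. Hence the total variation distance between the mixture and $P_0^{\otimes n}$ tends to zero.

For any estimator, consider the event $\{|T_n-\theta_0|<(\log n)^{1/3}n^{-1/2}\}$. Its probabilities under $P_0^{\otimes n}$ and under the mixture differ by $o(1)$, uniformly in $T_n$. Off this event, $T_n$ makes an error of the stated size under $f^0$. On it, $T_n$ does so under every alternative satisfying (A.15). By Steps 2 and 3, the alternatives which satisfy (A.15) and belong to $\mathcal F_n$ have prior mass $1-o(1)$. The supremum in the theorem is thus at least $1/2-o(1)$. □

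### A.5 Proof of Corollary 1

The square of side $1/(m+2)$ belonging to a cell of $S$ lies inside the triangle. Given their number, the retained events are i.i.d. with some distribution $P'$ on $S$. Let $P$ be proportional to

$$f_1^*(x/m)f_2^*(y/m)f_3^*((x+y)/m).$$

Hölder continuity gives $P'/P=1+O(m^{-s})$ uniformly. The squared Hellinger distance between the two $n$-fold products is thus $O(nm^{-2s})\to0$. Hence limit statements transfer from $P$ to $P'$.

The sampled factor $f_3^*(z/m)$ satisfies (IC3) up to $O(m^{-s})$. By the monotonicity argument in Step 2 of Section A.4, it is normalized by a tilt $e^{-bz/m}$ with $b=O(m^{-s})$. In the pooled version, it is constant on $W$ and no tilt is needed. So $P$ satisfies (2.1) with bounded factors.

Comparing Riemann sums with integrals gives $\theta-\theta^*=O(m^{-s})=o(n^{-1/2})$. Since $\sigma$ is bounded above and below, the corollary follows from Theorems 1 and 3. □
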